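# On the Growth of Fisher Information along SVGD: a Sharp Integral Test and the Limits of Approximate Gradient Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

The approximate gradient flow (AGF) analysis of Stein variational gradient descent (SVGD) by Fujisawa and Futami asserts that the relative Fisher information of the iterates is $O(\tau^2)$, where $\tau$ is the sum of the step sizes. We determine how fast this quantity can actually grow. We work in discrete time with infinitely many particles, small steps, a potential with bounded Hessian and a fixed kernel with bounded derivatives. For nondecreasing $\omega$, some run starts with finite Fisher information and eventually keeps it above $e^{\omega(\tau)}$ **if and only if** $\int_1^\infty(\omega(\tau)/\tau)^2\,d\tau<\infty$. The examples use the standard Gaussian target, an initial density arbitrarily close to it in Fisher information, and a translation-invariant kernel arbitrarily $C^1$-close to the RBF kernel. For the RBF kernel itself, in dimension at least two, we obtain growth $\exp(\tau^{1/3-o(1)})$ along a single run. In that setting the worst-case amplification over initial laws with Kullback–Leibler (KL) divergence at most $H$ is $\exp\Theta(\sqrt{H\tau})$ for large $\tau$. Our runs satisfy the assumptions of the AGF analysis and refute its Fisher information bound. Along them, no choice of the approximation parameters makes the AGF bound on the KL divergence tend to zero.

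## 1 Introduction

Stein variational gradient descent (SVGD; Liu & Wang, 2016) samples from an unnormalized density $\pi$ by moving particles along a kernel-smoothed Wasserstein gradient of the Kullback–Leibler (KL) divergence. With infinitely many particles and small steps, each iteration lowers the KL divergence by an amount proportional to the squared kernel Stein discrepancy (KSD). This yields convergence rates in KSD (Liu, 2017; Korba et al., 2020; Salim et al., 2022; Liu et al., 2026).

Rates in KL divergence are harder to obtain, because the Stein analogue of the logarithmic Sobolev inequality (LSI) fails for standard kernels (Duncan et al., 2023). It does hold for certain weighted, nonsmooth kernels (Carrillo et al., 2024), and local polynomial rates are known for Riesz kernels on the torus (Chizat et al., 2026).

For smooth kernels, Fujisawa & Futami (2025) proposed to treat SVGD as an *$(\epsilon,\delta)$-approximate gradient flow* (AGF). They compare the squared KSD with the relative Fisher information $I_t$ of the $t$-th iterate and then apply the ordinary LSI. The comparison requires control of $I_t$. Their Lemma 2 states that

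$$\sqrt{I_t}\le\sqrt{I_0}+c\,\tau_t,\qquad \tau_t:=\gamma_0+\dots+\gamma_{t-1},\tag{1}$$

where $\gamma_t$ is the step size. Their schedule $\gamma_t=O(t^{-2/3})$ is derived from this estimate. How far the analysis can be improved therefore depends on the true growth of $I_t$.

In this study we show that (1) is false and find the optimal replacement. The Fisher information is at most $\exp o(\sqrt{\tau_t})$, and an integral test decides exactly which growth rates can be sustained. For example, $I_t\ge\exp\big(\sqrt{\tau_t}/(\log\tau_t)^b\big)$ can hold for all large $t$ precisely when $b>1/2$. The extremal examples use a Gaussian target and a slightly perturbed RBF kernel. For the unperturbed RBF kernel in dimension $d\ge2$, we reach the exponent $1/3$ along a single run, and the optimal exponent $1/2$ when the initial law may depend on the horizon. To our knowledge, no superpolynomial lower bound on $I_t$ was previously known.

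The construction uses two small clusters far out in the tail of the target. They travel toward the origin as an almost rigid pair and carry a stagnation point with them. Mass caught near that point is compressed exponentially. Placing such pairs at geometrically increasing distances produces the desired growth at all large times.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $J$ for the Jacobian and $\mathbb B(x,r)$ for a closed ball. The standard basis of $\mathbb R^d$ is $e_1,\dots,e_d$, and $u=(u_1,u_\perp)\in\mathbb R\times\mathbb R^{d-1}$. When $d=1$, terms involving $u_\perp$ are omitted. Measures are identified with their densities.

### 2.1 Target distribution and Fisher information

The target is a probability density $\pi\propto e^{-V}$ on $\mathbb R^d$.

**Assumption 1.** *$V\in C^2$ and $\|\nabla^2V\|_{\rm op}\le L$.*

The relative Fisher information is $I(\mu|\pi)=\|\nabla\log\frac\mu\pi\|^2_{L^2(\mu)}$ if $\mu\in W^{1,1}_{\rm loc}$, and $+\infty$ otherwise. Both $I(\cdot|\pi)$ and $\mathrm{KL}(\cdot|\pi)$ are convex, also for countable mixtures. The LSI reads $C_{\rm LS}\mathrm{KL}(\mu|\pi)\le I(\mu|\pi)$. The standard Gaussian satisfies it with $C_{\rm LS}=2$.

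### 2.2 Stein variational gradient descent

Let $k$ be a positive definite kernel with reproducing kernel Hilbert space $\mathcal H_0$, and let $\mathcal H=\mathcal H_0^d$.

**Assumption 2.** *The map $x\mapsto k(\cdot,x)\in\mathcal H_0$ is $C^2$. For all $x$, each of $\|k(\cdot,x)\|_{\mathcal H_0}^2$, $\sum_i\|\partial_ik(\cdot,x)\|_{\mathcal H_0}^2$ and $\sum_{i,j}\|\partial_i\partial_jk(\cdot,x)\|_{\mathcal H_0}^2$ is at most $B^2$.*

SVGD with infinitely many particles is the recursion

$$\mu_{t+1}=(\mathrm{id}+\gamma_tv_t)\#\mu_t,\qquad v_t=\int\big[\nabla_yk(\cdot,y)-k(\cdot,y)\nabla V(y)\big]\,d\mu_t(y).$$

We abbreviate $I_t=I(\mu_t|\pi)$ and $s_t=\|v_t\|_{\mathcal H}$. Thus $s_t$ is the KSD and $s_t^2$ is the Stein–Fisher information.

Throughout, $H>0$ is an upper bound on $\mathrm{KL}(\mu_0|\pi)$, and $M=2\sqrt{L(H+d)}$. We call the step sizes *admissible* if

$$0<\gamma_t\le\min\Big\{1,\frac1{B^2(2+L+2M)}\Big\}\quad\text{and}\quad\tau_t\to\infty .$$

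This includes $\gamma_t=c(t+1)^{-b}$ for $0\le b\le1$ and small $c$. We use the following version of the known descent lemma (Korba et al., 2020; Salim et al., 2022; Liu et al., 2026). Appendix B.1 gives a proof with our constants.

**Lemma 1.** *Under Assumptions 1 and 2 and admissible steps, $\|\nabla V\|_{L^2(\mu_t)}\le M$, $s_t\le B(1+M)$ and $\gamma_tBs_t\le\frac12$ for all $t$. Each map $\mathrm{id}+\gamma_tv_t$ is an orientation-preserving $C^2$ diffeomorphism, and $\sum_t\gamma_ts_t^2\le2H$.*

### 2.3 Approximate gradient flow

In the terminology of Fujisawa & Futami (2025), SVGD is an $(\epsilon_t,\delta_t)$-AGF, with $\epsilon_t,\delta_t\ge0$, if

$$s_t^2\ge\epsilon_tI_t-\delta_t .\tag{2}$$

Suppose that $\eta_t>0$ satisfies $\mathrm{KL}(\mu_{t+1}|\pi)\le\mathrm{KL}(\mu_t|\pi)-\eta_ts_t^2$. Their Lemma 1 combines (2) with the LSI and bounds $\mathrm{KL}(\mu_t|\pi)$ by the solution of

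$$U_{t+1}=(1-C_{\rm LS}\eta_t\epsilon_t)U_t+\eta_t\delta_t\tag{3}$$

with $U_0=\mathrm{KL}(\mu_0|\pi)$.

## 3 Growth of the Fisher information

We first give a valid upper bound on $I_t$ and compare it with earlier estimates.

### 3.1 Upper bound and integral test

A *growth function* is a nondecreasing map $\omega:[1,\infty)\to[1,\infty)$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, $\mathrm{KL}(\mu_0|\pi)\le H$, $I_0<\infty$, and the steps are admissible. With $A=L+M+2\sqrt d$ and $\ell_t=\sum_{j<t}\gamma_js_j$,*

$$A+\sqrt{I_t}\le\big(A+\sqrt{I_0}\big)e^{3B\ell_t}\le\big(A+\sqrt{I_0}\big)e^{3B\sqrt{2H\tau_t}}.\tag{4}$$

*Moreover, $\log(1+I_t)=o(\sqrt{\tau_t})$. If a growth function satisfies $I_t\ge e^{\omega(\tau_t)}$ for all large $t$, then*

$$\int_1^\infty\frac{\omega(\tau)^2}{\tau^2}\,d\tau<\infty .\tag{5}$$

The proof, in Appendix B.2, combines a standard transport estimate with Hardy's inequality. The main work of this paper is the converse in Section 4.

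### 3.2 Relation to existing estimates

Bounds (1) and (4) differ because of one factor in the chain rule. For a diffeomorphism $\phi$,

$$(\nabla f)\circ\phi=(J\phi)^{-\top}\nabla(f\circ\phi).$$

Equation (72) of Fujisawa & Futami (2025) omits $(J\phi)^{-\top}$, which turns a multiplicative recursion into an additive one. Our examples show that these factors really do accumulate.

In continuous time, Lu et al. (2019) bound Sobolev norms of the density by a double exponential in time. Chizat et al. (2026) control Sobolev norms through the time integral of the Lipschitz norm of the velocity, which plays the role of $B\ell_t$ in (4). For Riesz kernels on the torus and smooth data near equilibrium, they obtain bounds that are uniform in time. In our setting on $\mathbb R^d$, closeness to the target in Fisher information gives no such protection.

The negative results of Duncan et al. (2023) and Carrillo et al. (2024) concern inequalities over whole classes of densities. Condition (2) is required only along one run and has time-dependent parameters, so those results do not rule it out.

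## 4 Lower bounds for Stein variational gradient descent

From now on $\pi$ is the standard Gaussian on $\mathbb R^d$ and $k(x,y)=K(x-y)$.

### 4.1 Stretched-exponential growth

Fix a bandwidth $h>0$ and write $G(u)=\exp(-|u|^2/(2h^2))$ in any dimension. Besides the RBF kernel $G$, we use a copy of it with small ripples.

Let $\beta$ be a smooth even probability density supported in $[-\frac1{20},\frac1{20}]$ with nonnegative Fourier transform. The self-convolution of an even bump is an example. Put $\psi=(1-|\cdot|)_+*\beta$. For an integer $N\ge1$, define

$$c_j=e^{-j^2/(2N^2)}\Big(1+(-1)^j\tanh\frac7{4N^2}\Big),\qquad\kappa_N(s)=\sum_{j\in\mathbb Z}c_j\,\psi\Big(\frac{Ns}h-j\Big),$$

and set $K_N(u)=\kappa_N(u_1)G(u_\perp)$. Then $\|K_N-G\|_{C^1}=O(1/N)$ (Appendix C.1). We treat two cases, each with its own exponent $a$:

- **Rippled case:** $d\ge1$, $K=K_N$ for any fixed sufficiently large $N$, and $a=2$.
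- **RBF case:** $d\ge2$, $K=G$, and $a=3$.

Appendix A checks the six assumptions of Fujisawa & Futami (2025) in both cases.

**Theorem 2.** *In either case, let $\omega$ be a growth function with $\int_1^\infty\omega(\tau)^a\tau^{-2}d\tau<\infty$. There is a smooth positive probability density $\nu$ with $I(\nu|\pi)<\infty$ that has the following property. Let $\rho$ be any probability measure with a finite eighth moment and $I(\rho|\pi)<\infty$, and let $\alpha\in(0,1]$. Then SVGD started at $\mu_0=(1-\alpha)\rho+\alpha\nu$, with any admissible steps, satisfies*

$$I_t\ge e^{\omega(\tau_t)}\quad\text{for all sufficiently large }t.$$

The rippled case matches (5), so **the integral test is necessary and sufficient** over the class of Theorem 1. The measure $\rho$ can be any nondegenerate Gaussian, and the contamination $\alpha$ can be arbitrarily small. For $\rho=\pi$, convexity gives $I_0\le\alpha I(\nu|\pi)$, which is also arbitrarily small.

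For $\gamma_t=c(t+1)^{-2/3}$, bound (1) would give $I_t=O(t^{2/3})$. Theorem 2, with $\omega(\tau)=\tau^{1/a}(\log\tau)^{-3/4}$ for large $\tau$, instead gives runs that eventually satisfy

$$I_t\ge\exp\big(t^{1/6}/\log t\big)\ \ \text{(rippled case)},\qquad I_t\ge\exp\big(t^{1/9}/\log t\big)\ \ \text{(RBF case)}.$$

If the initial law may depend on the horizon, the RBF kernel also attains the exponent in (4).

**Theorem 3.** *In the RBF case there are $c,C>0$, depending only on $d$ and $h$, with the following property. For every $H>0$, all steps admissible for $H$, and all sufficiently large $T$, some smooth positive density $\mu_0$ satisfies*

$$\mathrm{KL}(\mu_0|\pi)\le H,\qquad I_0\le CH^2\tau_T,\qquad I_T\ge e^{c\sqrt{H\tau_T}} .$$

Together with (4), this shows that for large $T$,

$$\sup_{\mathrm{KL}(\mu_0|\pi)\le H,\ I_0<\infty}\ \frac{1+I_T}{1+I_0}=\exp\Theta\big(\sqrt{H\tau_T}\big).$$

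One might hope to repair the AGF analysis by letting $\epsilon_t$ decay or by allowing a vanishing bias $\delta_t$. Neither is possible under its present assumptions.

**Corollary 1.** *Consider a run from Theorem 2 with $\omega$ unbounded. Let $\epsilon_t,\delta_t,\eta_t$ be any sequences satisfying the conditions of Section 2.3. Then, for large $t$,*

$$\epsilon_t\le\big(B^2(1+M)^2+\delta_t\big)e^{-\omega(\tau_t)}.$$

*Moreover, no sequence $U_t\ge\mathrm{KL}(\mu_t|\pi)$ satisfying (3) converges to zero.*

*Proof.* By (2), $\epsilon_t\le(s_t^2+\delta_t)/I_t$. Lemma 1 and Theorem 2 give the first claim.

Suppose that $U_t\to0$. We have $I_t\to\infty$ and $\sum_t\eta_ts_t^2\le H$. Hence $I_t\ge C_{\rm LS}\max\{1,U_t\}$ and $\eta_ts_t^2\le\frac12$ from some time $t_0$ on. For $t\ge t_0$,

$$U_{t+1}\ge\Big(1-\frac{C_{\rm LS}\eta_ts_t^2}{I_t}\Big)U_t+\eta_t\delta_t\Big(1-\frac{C_{\rm LS}U_t}{I_t}\Big)\ge(1-\eta_ts_t^2)U_t .$$

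The product $\prod_{t\ge t_0}(1-\eta_ts_t^2)$ is positive. So is $U_{t_0}$, because $\mu_{t_0}\ne\pi$. This contradicts $U_t\to0$. $\square$

### 4.2 Travelling pairs and compression

We outline the proofs here and complete them in Appendix C.

Place mass $m/2$ at each of the points $-Re_1\pm p$, with $R$ large. Up to an error $O(m)$, the velocity they induce at $-Re_1+u$ is $mR\,\Phi(u)e_1$, where

$$\Phi(u)=\tfrac12\big(K(u-p)+K(u+p)\big).$$

Both points move at speed $mR\,\Phi(p)$ to leading order. In their frame, a point $q$ with $\Phi(q)=\Phi(p)$ is at rest. If also $\partial_1\Phi(q)<0$, volumes near $q$ contract at a rate of order $mR$.

**Lemma 2.** *In both cases $K$ is even, positive and Schwartz, and $\widehat K>0$ almost everywhere. There are $p\ne0$ and $q\in\mathbb Re_1$ with*

$$\Phi(q)=\Phi(p),\qquad\partial_1\Phi(q)<0 .\tag{6}$$

*In the RBF case, $p=he_2$. In the rippled case, $p=p_1e_1$ and $\kappa_N$ is constant near $2p_1$.*

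Finite Fisher information forces us to replace the two points by clusters of positive width, and such clusters deform. Measure time in units of $1/(mR)$. In the rippled case, flatness of the kernel removes the leading strain that each cluster exerts on the other. Clusters of width $S^{-1}$ then survive for a time of order $S$. In the RBF case the clusters shear each other, and we use width $S^{-2}$. This accounts for the two values of $a$.

**Proposition 1.** *In either case there are $\theta,r_0,c_K\in(0,1)$, depending only on $K$, such that the following holds once $R$ is sufficiently large in terms of $K$ and $H$. Let $R^{-5/2}\le m\le R^{-3/2}$ and $\sqrt R\le S\le R$. Let $\mu_0=m\zeta_0+\xi_0$ be a probability measure with $\mathrm{KL}(\mu_0|\pi)\le H$ and $I_0<\infty$. Suppose that:*

*(i) $\zeta_0$ is a probability measure giving mass $\frac12$ to each ball $D^\pm=\mathbb B(-Re_1\pm p,S^{1-a})$;*

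*(ii) $\xi_0\ge0$, $\ \xi_0(R/4\le|x|\le4R)\le R^{-7}$ and $\xi_0(|x|\ge R/4)\le m$;*

*(iii) $\mu_0(\mathbb B(-Re_1+q,r_0))\ge R^{-9}$.*

*Then, for admissible steps and every $t$ with $mR\tau_t\le\theta S$,*

$$M+\sqrt{I_t}\ge R^{-9}e^{c_KmR\tau_t}\qquad\text{and}\qquad\mu_t(|x|\ge R/2)\ge m.$$

To see where the integral test comes from, take clusters of width $1/R$, so that $R=S^{a-1}$. The pair costs about $b=mR^2$ in initial Fisher information. It produces compression $e^{cS}$ by time $\tau\approx S/(mR)=S^a/b$. Reaching $S\approx\omega(\tau)$ thus costs about $\omega(\tau)^a/\tau$. These costs are summable over geometrically spaced times exactly when $\int\omega^a\tau^{-2}d\tau<\infty$.

**Remark 1.** The runs constructed for Theorem 2 also satisfy $\mathrm{KL}(\mu_t|\pi)\ge c(\log\tau_t)^{-2}$ for some $c>0$ and all large $t$ (Appendix C.3). They therefore violate the conclusion of Theorem 1 of Fujisawa & Futami (2025), which would give $\mathrm{KL}(\mu_t|\pi)=O(e^{-c_0\tau_t})$.

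## 5 Limitation & Conclusion

For infinite-particle SVGD under Assumptions 1 and 2 with admissible steps, condition (5) characterizes the growth rates that the Fisher information can sustain. The extremal runs have a Gaussian target and can start arbitrarily close to it. A convergence proof based on (2) and (3) thus needs hypotheses that exclude them.

Three limitations remain. First, for a single run with the exact RBF kernel and $d\ge2$, we locate the optimal exponent only between $1/3$ and $1/2$, and we prove no RBF lower bound for $d=1$. Second, our initial densities have narrow bumps of polynomially small mass in their tails. Stronger tail or regularity assumptions may force slower growth. Third, the kernel is fixed, so bandwidths updated by the median heuristic are not covered. We make no claim about whether the KL divergence tends to zero along our runs.

## A Discussion of the assumptions

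Fujisawa & Futami (2025) assume a bounded Hessian, the LSI, bounded kernel derivatives, an integrally strictly positive definite (ISPD) kernel, a finite trace, and time-uniform positive bounds on the eigenvalues of the kernel operator.

The Gaussian target satisfies the first two assumptions. By Lemma 2, $K$ is Schwartz and positive definite, which gives the derivative and trace bounds, including our Assumption 2. For a nonzero finite signed measure $\xi$, the integral $\iint K(x-y)\,d\xi\,d\xi$ is a positive multiple of $\int\widehat K|\widehat\xi|^2>0$. Hence $k$ is ISPD.

The eigenvalue assumption must be read separately for each index, as it is in their proof, because the eigenvalues are summable. In this form it holds automatically along SVGD, by the next lemma and the monotonicity of the KL divergence (Appendix B.1).

**Lemma 3.** *Let $k$ be ISPD and satisfy Assumption 2. Let $\lambda_i(\mu)$ be the $i$-th largest eigenvalue of its integral operator on scalar $L^2(\mu)$. Then $\lambda_i(\mu)\le B^2$, and for each $i$,*

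$$\inf\{\lambda_i(\mu):\mathrm{KL}(\mu|\pi)\le H\}>0 .$$

*Proof.* The trace is at most $B^2$. The nonzero eigenvalues are those of $\Sigma_\mu=\int k(\cdot,x)\otimes k(\cdot,x)\,d\mu(x)$, and

$$\|\Sigma_\mu-\Sigma_{\mu'}\|_{\rm HS}^2=\iint k^2\,d(\mu-\mu')\,d(\mu-\mu').$$

Since $k$ is bounded and continuous, Weyl's inequality shows that $\lambda_i$ is weakly continuous.

The KL sublevel set is weakly compact. Each of its members has a density, so $L^2(\mu)$ is infinite-dimensional. The ISPD property makes the operator injective, and hence $\lambda_i(\mu)>0$. A positive continuous function on a compact set has a positive minimum. $\square$

## B Proofs for Sections 2 and 3

By the reproducing property, $|v_t|$, $\|Jv_t\|_{\rm HS}$ and $\|\nabla^2v_t\|_{\rm HS}$ are everywhere at most $Bs_t$. Write $\phi_t=\mathrm{id}+\gamma_tv_t$ and $z_t=\gamma_tBs_t$.

### B.1 Proof of Lemma 1

We first recall why $\nabla V$ is sub-Gaussian under $\pi$ (Negrea, 2022). Integrating

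$$\pi(x-u)\ge\pi(x)\exp\big(\langle u,\nabla V(x)\rangle-L|u|^2/2\big)$$

gives $\mathbb E_\pi e^{\langle u,\nabla V\rangle}\le e^{L|u|^2/2}$. Averaging over a centered Gaussian $u$ with covariance $\mathrm{Id}/(2L)$ yields $\mathbb E_\pi e^{|\nabla V|^2/(4L)}\le2^{d/2}$.

Suppose that $\mathrm{KL}(\mu_t|\pi)\le H$. The Donsker–Varadhan inequality gives $\|\nabla V\|_{L^2(\mu_t)}\le M$. Hence $s_t\le B(1+M)$ and $z_t\le\frac12$, so $\phi_t$ is an orientation-preserving diffeomorphism. By change of variables,

$$\log\frac{\mu_{t+1}}\pi\circ\phi_t=\log\frac{\mu_t}\pi+V\circ\phi_t-V-\log\det J\phi_t .\tag{7}$$

For $\|E\|_{\rm HS}\le\frac12$, the power series gives $\log\det(\mathrm{Id}+E)\ge\operatorname{tr}E-\|E\|_{\rm HS}^2$. The reproducing property gives $\int(\operatorname{div}v_t-\langle\nabla V,v_t\rangle)\,d\mu_t=s_t^2$. Integrating (7), we obtain

$$\mathrm{KL}(\mu_{t+1}|\pi)-\mathrm{KL}(\mu_t|\pi)\le-\gamma_ts_t^2+(1+L/2)z_t^2\le-\tfrac12\gamma_ts_t^2 .$$

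Induction and summation complete the proof. $\square$

### B.2 Proof of Theorem 1

Let $r_t=\nabla\log(\mu_t/\pi)$. Since $\phi_t$ is a $C^2$ diffeomorphism, the densities remain in $W^{1,1}_{\rm loc}$. Differentiating (7) gives, $\mu_t$-almost everywhere,

$$r_{t+1}\circ\phi_t=\nabla V\circ\phi_t-\nabla V+(J\phi_t)^{-\top}\big[r_t+\gamma_t(Jv_t)^\top\nabla V-\nabla\log\det J\phi_t\big].$$

We have $\|(J\phi_t)^{-1}\|_{\rm op}\le(1-z_t)^{-1}\le\min\{2,e^{2z_t}\}$. From $\partial_i\log\det J\phi_t=\gamma_t\operatorname{tr}[(J\phi_t)^{-1}\partial_iJv_t]$ we get $|\nabla\log\det J\phi_t|\le2\sqrt d\,z_t$. Taking norms in $L^2(\mu_t)$ yields

$$\sqrt{I_{t+1}}\le Lz_t+e^{2z_t}\big(\sqrt{I_t}+(M+2\sqrt d)z_t\big).$$

Thus $A+\sqrt{I_{t+1}}\le e^{3z_t}(A+\sqrt{I_t})$. Iteration, the Cauchy–Schwarz inequality and Lemma 1 prove (4).

In particular, $\log(1+I_t)\le C_0+6B\ell_t$ with $C_0=2\log(A+\sqrt{I_0})$. For $t\ge n$,

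$$\ell_t\le\ell_n+\Big(\tau_t\sum_{j\ge n}\gamma_js_j^2\Big)^{1/2}.$$

Letting $t\to\infty$ and then $n\to\infty$ gives $\ell_t=o(\sqrt{\tau_t})$.

Finally, set $s(\tau)=s_t$ on $[\tau_t,\tau_{t+1})$ and $\ell(\tau)=\int_0^\tau s$. Hardy's inequality gives

$$\int_0^\infty\frac{\ell(\tau)^2}{\tau^2}\,d\tau\le4\int_0^\infty s(\tau)^2\,d\tau\le8H.$$

For large $t$ and $\tau\in[\tau_t,\tau_{t+1})$, the hypothesis on $\omega$ and the bound $z_t\le\frac12$ imply

$$\omega(\tau)\le\log I_{t+1}\le C_0+3+6B\ell(\tau).$$

This proves (5). $\square$

## C Proofs for Section 4

### C.1 Proof of Lemma 2

**RBF case.** With $p=he_2$,

$$\Phi(0)=e^{-1/2}>0.6>\tfrac12(1+e^{-2})=\Phi(p).$$

On $s>0$, the function $\Phi(se_1)=e^{-1/2}G(s)$ has negative derivative and tends to zero. This gives (6).

**Rippled case.** Put $f=\sum_jc_j\psi(\cdot-j)$, so that $\kappa_N(s)=f(Ns/h)$. The function $f$ is the piecewise linear interpolant of $(c_j)$, convolved with $\beta$. It is even, positive and Schwartz.

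By Poisson summation, the Fourier series with coefficients $e^{-j^2/(2N^2)}$ is positive. The series with coefficients $c_j$ is that series plus a positive multiple of its half-period translate, so it is positive too. Also, $\widehat\psi$ is nonnegative, analytic and not identically zero. Hence $\widehat f>0$ and $\widehat{K_N}>0$ almost everywhere.

The numbers $c_j$ differ from $G(hj/N)$ by $O(N^{-2})$, uniformly in $j$. Their linear interpolant on the grid $(h/N)\mathbb Z$ therefore approximates $G$ within $O(1/N)$ in both value and slope. Mollification at scale $1/N$ preserves this, so $\|K_N-G\|_{C^1}=O(1/N)$.

The identity $(1+\tanh x)/(1-\tanh x)=e^{2x}$ gives $c_3=c_4$. Hence $f$ is constant on $[3.05,3.95]$. We take $p=\frac{7h}{4N}e_1$, so that $2p_1$ corresponds to the argument $7/2$ of $f$.

As $N\to\infty$, we have $2N^2(c_0-c_j)\to j^2+7\cdot\mathbf 1_{\{j\text{ odd}\}}$. Let $\Gamma$ be the piecewise linear interpolant of this limit. Its values at $0,1,2,3,4$ are $0,8,4,16,16$, and $2N^2(c_0-f)\to\Gamma*\beta$ in $C^1_{\rm loc}$. Define

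$$F(s)=f(s)+f(\tfrac72-s)-f(0)-f(\tfrac72).$$

On $[2.05,2.45]$ we have $(\Gamma*\beta)(s)=4+12(s-2)$ and $(\Gamma*\beta)(\frac72-s)=6+4(s-2)$. Therefore, in $C^1$ on this interval,

$$2N^2F(s)\to6-16(s-2)+(\Gamma*\beta)(0),\qquad0\le(\Gamma*\beta)(0)\le0.4 .$$

The limit has slope $-16$, is positive at $2.05$ and is negative at $2.45$. For large $N$, the function $F$ thus has a zero $s_*$ with $F'(s_*)<0$. The point $q=(hs_*/N)e_1-p$ satisfies (6). $\square$

### C.2 Proof of Proposition 1

Creating small scales at a persistent stagnation point is a familiar idea in fluid dynamics (Denisov, 2009; Zlatoš, 2015). Here the flow is compressible, and the task is to keep the pair that generates the stagnation point intact for long enough.

Constants $C$ and $O(\cdot)$ depend only on $K$, while $C_H$ may also depend on $H$. Let $X_t=\phi_{t-1}\circ\dots\circ\phi_0$, so that $\mu_t=X_t\#\mu_0$. For a finite measure $\xi$, write

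$$v[\xi](x)=-\int\big[K(x-y)\,y+\nabla K(x-y)\big]\,d\xi(y).$$

Then $v_t=v[\mu_t]$. Lemma 1 gives $\int|x|^2d\mu_t\le M^2$.

By (6), we can choose $\lambda,r\in(0,1)$ and then $r_0\in(0,r/2]$ so that on the cylinder $Q=\{|u_1-q_1|\le r,\ |u_\perp|\le2r_0\}$,

$$\partial_1\Phi(u)\le-\lambda,\qquad|\Phi(q_1,u_\perp)-\Phi(p)|\le\lambda r/4 .\tag{8}$$

We next choose a small $\sigma\in(0,1)$, then a small $\theta$, and finally a large $R$. In the rippled case we require $\kappa_N$ to be constant on $[2p_1-2\sigma,2p_1+2\sigma]$.

Call $t$ *early* if $mR\tau_t\le\theta S$. Early times satisfy $m\tau_t\le\theta$ and $\tau_t\le R^{5/2}$.

**Step 1: the remaining mass has negligible influence.** Let $\xi\ge0$ have mass at most one, let $|x|\ge1$, and put $\mathbb B_x=\mathbb B(x,|x|/3)$. Outside $\mathbb B_x$ we have $|y|\le4|x-y|$ and can use the rapid decay of $K$. Inside it we have $K(x-y)\langle x,y\rangle\ge0$. Therefore

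$$|v[\xi](x)|+\|Jv[\xi](x)\|\le C|x|\,\xi(\mathbb B_x)+C|x|^{-9},\tag{9}$$

$$\langle x,v[\xi](x)\rangle\le C|x|\,\xi(\mathbb B_x)+C|x|^{-8}.\tag{10}$$

Markov's inequality gives $\mu_t(\mathbb B_x)\le C_H|x|^{-2}$, and $|v_t|\le B^2(1+M)$ everywhere. Thus both $|v_t(x)|$ and $\langle x,v_t(x)\rangle$ are at most $C_H/(1+|x|)$ for all $x$. Since $\gamma_t\le1$,

$$|\phi_t(x)|^2\le|x|^2+\frac{C_H\gamma_t}{1+|x|},\qquad\text{and hence}\qquad|\phi_t(x)|^3\le|x|^3+C_H\gamma_t .$$

At early times, $|X_t(x)|^3\le|x|^3+C_HR^{5/2}$. For large $R$, points starting in $\{|x|<R/4\}$ therefore stay in $\{|x|<R/2\}$. By (ii), $\mu_t(|x|\ge R/2)\le2m$.

Now (9) gives $|v_t(x)|\le Cm|x|$ for $|x|\ge2R$. By induction, a point starting in $\{|x|>4R\}$ satisfies $|X_t(x)|\ge(1-Cm\tau_t)|x|>2R$, provided $\theta$ is small.

Consequently $\xi_t=X_t\#\xi_0$ gives mass at most $R^{-7}$ to $\{R/2\le|x|\le2R\}$. Applying (9) once more, at all early times,

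$$|v[\xi_t]|+\|Jv[\xi_t]\|\le CR^{-6}\le mR^{-2}\quad\text{on }\mathbb B(-Re_1,R/4).\tag{11}$$

**Step 2: the pair stays intact.** We follow the reference point $X_t(-Re_1+p)$. Define

$$R_t=p_1-\langle X_t(-Re_1+p),e_1\rangle,$$

so that $R_0=R$, and use the moving coordinate $u=x+R_te_1$. In this coordinate, let $u_t^*$, $D_t^\pm$ and $\zeta_t$ be the time-$t$ images of the reference point, of $D^\pm$ and of $\zeta_0$. Put $D_t=D_t^+\cup D_t^-$ and $\Phi_t=K*\zeta_t$.

The velocity $w_t(u)=v_t(u-R_te_1)$ decomposes as

$$w_t(u)=mR_t\Phi_t(u)e_1+m\,v[\zeta_t](u)+v[\xi_t](u-R_te_1).\tag{12}$$

One iteration acts by

$$u\mapsto u+\gamma_t\big(w_t(u)-w_{t,1}(u_t^*)e_1\big),\qquad R_{t+1}=R_t-\gamma_tw_{t,1}(u_t^*),\tag{13}$$

where $w_{t,1}$ is the first component of $w_t$. We claim that at every early time,

$$|R_t-R|\le R/8,\qquad D_t^\pm\subset\mathbb B(\pm p,\sigma),\tag{14}$$

and that the following finer bounds hold:

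- *Rippled case:* $\operatorname{diam}D_t^\pm\le3/S$, and $|u_\perp|\le3/S$ on $D_t$.
- *RBF case:* $|u_1|\le1/S$ on $D_t$, and $|u_\perp-u'_\perp|\le3/S^2$ for $u,u'$ in the same cluster.

These statements hold at time zero. Let $t$ be early and assume them at all times $j<t$. At such times (11) controls the last term of (12) on $\{|u|\le R/8\}$. Also $v[\zeta_j]$ is $O(1)$ in $C^1$, because $\zeta_j$ is supported in $\mathbb B(0,|p|+1)$. We repeatedly use $S\le R$.

*Rippled case.* Let $u$ lie in the convex hull of either cluster, and let $u'\in D_j$. If $u'$ is in the same cluster, then $\nabla K(0)=0$ gives

$$K(u-u')=K(0)+O(1/S),\qquad\nabla K(u-u')=O(1/S).$$

If $u'$ is in the other cluster, then $\kappa_N(u_1-u_1')=\kappa_N(2p_1)$, $\kappa_N'(u_1-u_1')=0$ and $u_\perp-u_\perp'=O(1/S)$. The same estimates thus hold with $K(2p)$ in place of $K(0)$. On both convex hulls we obtain

$$\Phi_j=\Phi(p)+O(1/S),\qquad\nabla\Phi_j=O(1/S),\qquad v[\zeta_j]_\perp=O(1/S).$$

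By (12), $Jw_j=O(mR/S)$ and $w_{j,\perp}=O(m/S)$ there. Moreover, $w_{j,1}$ varies by $O(mR/S)$ over $D_j$. In step $j$, each point of $D_j$ therefore moves by $O(\gamma_jmR/S)$. The diameters and $|u_\perp|$ increase by at most $O(\gamma_jmR/S^2)$. Summing over $j<t$ bounds them by $(2+C\theta)/S$.

*RBF case.* Whenever $|u_1|,|u_1'|\le1/S$, we have $G(u_1-u_1')=1+O(S^{-2})$ and $\partial_1K(u-u')=O(1/S)$. Pick one point in each cluster, and let $\Delta_j$ be the difference of their transverse coordinates. The clusters have equal mass and $G$ is even. Hence, for every $u\in D_j$,

$$\Phi_j(u)=\tfrac12\big(1+G(\Delta_j)\big)+O(S^{-2}),\qquad v[\zeta_j]_1(u)=O(1/S),$$

$$v[\zeta_j]_\perp(u)=v[\zeta_j]_\perp(0,u_\perp)+O(S^{-2}).$$

It follows that $w_{j,1}$ varies by $O(mR/S^2)$ over $D_j$. Since $v[\zeta_j]$ is $O(1)$-Lipschitz, $w_{j,\perp}$ varies by $O(m/S^2)$ over each cluster. Also $w_{j,\perp}=O(m)$, so each point again moves by $O(\gamma_jmR/S)$. Summing over $j<t$ gives

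$$|u_1|\le S^{-2}+C\theta/S,\qquad|u_\perp-u'_\perp|\le(2+C\theta)/S^2$$

for $u,u'$ in the same cluster at time $t$.

In both cases, each point of the pair has moved by at most $C\theta$ in the moving frame. By (13), $|R_t-R|\le CmR\tau_t\le C\theta R$. For small $\theta$ and large $R$, these estimates close the induction. In particular, (14) gives $\mu_t(|x|\ge R/2)\ge m$.

**Step 3: mass near $q$ is trapped.** Let $t$ be early and $j<t$. Put $g_j=\gamma_jmR_j$, so that

$$\gamma_jmR/2\le g_j\le2R^{-1/2}.$$

By (14), $\|\Phi_j-\Phi\|_{C^1}=O(\sigma)$ and $\Phi_j(u_j^*)=\Phi(p)+O(\sigma)$. By (12) and (13), the image $u^+$ of a point $u\in Q$ satisfies

$$u_1^+=u_1+g_j\big(\Phi(u)-\Phi(p)+O(\sigma+R^{-1})\big),\qquad u_\perp^+=u_\perp+O(\gamma_jm).$$

The mean value theorem gives $\Phi(u)=\Phi(q_1,u_\perp)+\partial_1\Phi(\tilde u)(u_1-q_1)$ for some $\tilde u\in Q$. For large $R$, we have $0\le1+g_j\partial_1\Phi(\tilde u)\le1-g_j\lambda$. Using (8), for small $\sigma$ and large $R$,

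$$|u_1^+-q_1|\le(1-g_j\lambda)r+g_j\lambda r/2\le r .$$

The accumulated transverse displacement is at most $C\theta\le r_0$. By induction, every point starting in $\Omega=\mathbb B(-Re_1+q,r_0)$ has its moving coordinate in $Q$ at all early times.

**Step 4: compression forces large Fisher information.** On $Q$,

$$\gamma_jJw_j=g_j\big(e_1\nabla\Phi^\top+O(\sigma+R^{-1})\big).$$

We have $\det(\mathrm{Id}+g_je_1\nabla\Phi^\top)=1+g_j\partial_1\Phi$, and the determinant is Lipschitz on bounded sets. Hence $0<\det(\mathrm{Id}+\gamma_jJw_j)\le1-g_j\lambda/2$ on $Q$. Since $\operatorname{vol}\Omega\le1$,

$$\operatorname{vol}X_t(\Omega)\le e^{-\lambda mR\tau_t/4}.$$

The identity $\nabla\mu_t=\mu_t\,(\nabla\log\frac{\mu_t}\pi-x)$ gives $\|\nabla\mu_t\|_{L^1}\le\sqrt{I_t}+M$. We use the Sobolev inequality $\|\mu_t\|_{L^{d/(d-1)}}\le\|\nabla\mu_t\|_{L^1}$, with the $L^\infty$ norm when $d=1$. Together with (iii) and Hölder's inequality, it yields

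$$R^{-9}\le\mu_t(X_t(\Omega))\le\big(\operatorname{vol}X_t(\Omega)\big)^{1/d}\big(M+\sqrt{I_t}\big).$$

This proves the proposition with $c_K=\lambda/(4d)$. $\square$

### C.3 Proofs of Theorem 2 and Remark 1

Let $\chi$ be a probability density that is the square of a smooth function supported in the unit ball. Put $\chi_{x,r}=r^{-d}\chi((\cdot-x)/r)$. For $r\le1$, direct computation gives

$$I(\chi_{x,r}|\pi)\le C(r^{-2}+|x|^2),\qquad\mathrm{KL}(\chi_{x,r}|\pi)\le\tfrac12(|x|+1)^2+d\log\tfrac1r+C.\tag{15}$$

**Choice of scales.** Let $T_n=128^n$. By monotonicity of $\omega$ and the integral condition, $\sum_n\omega(T_n)^a/T_n<\infty$. Choose a summable sequence $y_n\ge n^{-2}$ such that $\omega(T_n)^a/T_n=o(y_n)$. Set

$$b_n=\sum_{j\ge1}2^{-|n-j|}y_j,\qquad S_n=(b_nT_n)^{1/a},\qquad R_n=S_n^{a-1},\qquad m_n=\frac{b_n}{R_n^2}.$$

In this subsection, $R_n$ denotes the $n$-th radius. The sequence $(b_n)$ is summable, $b_n\ge y_n$, and $\frac12\le b_{n+1}/b_n\le2$. Consequently

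$$R_{n+1}\ge8R_n,\qquad m_{n+1}\le\frac{m_n}{32},\qquad m_nR_nT_n=S_n,\qquad\omega(T_n)=o(S_n).\tag{16}$$

**The measure $\nu$.** Define

$$\nu=c_*\pi+\sum_{n\ge n_0}\Big[\frac{m_n}2\big(\chi_{-R_ne_1+p,\,1/R_n}+\chi_{-R_ne_1-p,\,1/R_n}\big)+R_n^{-8}\chi_{-R_ne_1+q,\,1/R_n}\Big].$$

Here $n_0$ is large enough that $R_{n_0}\ge1$ and the sum has mass less than one. The constant $c_*>0$ makes the total mass one. The sum is locally finite, so $\nu$ is smooth and positive. By convexity and (15),

$$I(\nu|\pi)\le C\sum_{n\ge n_0}\big(b_n+R_n^{-6}\big)<\infty .$$

Thus $\mu_0=(1-\alpha)\rho+\alpha\nu$ has finite Fisher information. By the LSI, it also has finite KL divergence.

**Application of Proposition 1.** For large $n$, take $R=R_n$, $S=S_n$ and $m=\alpha m_n$. Let $m\zeta_0$ be the $n$-th pair of bumps in $\mu_0$, and let $\xi_0$ be the remainder.

We have $S\in\{R,\sqrt R\}$ and $S^{1-a}=1/R$, so (i) holds. Since $n^{-2}\le b_n\le1$ for large $n$ and $R_n$ grows geometrically, $m$ lies in the required range.

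By (16), bumps of smaller index lie in $\{|x|<R/4\}$ and bumps of larger index lie in $\{|x|>4R\}$. The measures $\rho$ and $\pi$ give mass $O(R^{-8})$ to $\{|x|\ge R/4\}$, and so do the bumps centered at the points $-R_je_1+q$. The pairs of larger index have total mass at most $m/31$. Hence (ii) holds. Condition (iii) holds because $1/R\le r_0$ and $\alpha R^{-8}\ge R^{-9}$.

Every sufficiently large $t$ satisfies $\theta T_{n-1}<\tau_t\le\theta T_n$ for a correspondingly large $n$. By (16),

$$\alpha\theta S_n/128\le mR\tau_t\le\theta S_n .$$

Proposition 1 now gives

$$\log\big(M+\sqrt{I_t}\big)\ge\frac{c_K\alpha\theta}{128}S_n-9(a-1)\log S_n .$$

Since $\omega(\tau_t)\le\omega(T_n)=o(S_n)$, Theorem 2 follows. $\square$

**Proof of Remark 1.** For the same $t$ and $n$, let $E=\{|x|\ge R_n/2\}$. Proposition 1 gives $\mu_t(E)\ge\alpha m_n$, while $\pi(E)\le2^{d/2}e^{-R_n^2/16}$. Apply Jensen's inequality on $E$ to the nonnegative convex function $x\log x-x+1$. For large $n$,

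$$\mathrm{KL}(\mu_t|\pi)\ge\mu_t(E)\Big(\log\frac{\mu_t(E)}{\pi(E)}-1\Big)\ge\frac{\alpha m_nR_n^2}{32}\ge\frac\alpha{32n^2}.$$

The claim follows because $n=O(\log\tau_t)$. $\square$

### C.4 Proof of Theorem 3

Take $R=S=\sqrt{H\tau_T/\theta}$ and $m=H/R^2$, so that $mR\tau_T=\theta S$. For large $T$, define

$$\mu_0=(1-m-R^{-8})\pi+\frac m2\big(\chi_{-Re_1+p,\,R^{-2}}+\chi_{-Re_1-p,\,R^{-2}}\big)+R^{-8}\chi_{-Re_1+q,\,1/R}.$$

By convexity and (15), for large $T$,

$$\mathrm{KL}(\mu_0|\pi)\le H/2+o(1)\le H,\qquad I_0\le CmR^4=CH^2\tau_T/\theta .$$

The hypotheses of Proposition 1 hold with $a=3$, so $M+\sqrt{I_T}\ge R^{-9}e^{c_K\theta R}$. For large $T$ this implies

$$I_T\ge e^{c_K\theta R}=\exp\big(c_K\sqrt{\theta H\tau_T}\big).\qquad\square$$
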